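\documentclass[conference]{IEEEtran}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Gb}{\bar G}

\begin{document}
\title{Quick Detection of High-degree Entities:\\
A Short Proof of Sublinear Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\boldmath
In this paper we revisit the two-stage algorithm of Avrachenkov, Litvak,
Ostroumova Prokhorenkova and Suyargulova for finding the $k$ most popular
entities in a network. Their main theorem says that a sublinear number of API
requests suffices when the in-degrees are regularly varying. They derive it
from Poisson and normal approximations, an optimization of the parameters,
and a limit theorem for extreme order statistics. We give a short and complete
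proof based on the inequalities of Chebyshev and Markov. It covers every tail
exponent and every arrangement of the edges. It also shows that the second
stage needs only a constant number of requests.
\end{abstract}

\section{Introduction}\label{sec:introduction}

In this paper we give an elementary explanation of why the most popular
entities in a large network can be found quickly. Typical examples are the
most followed users or the largest interest groups of an online social
network. An outside observer sees such a network through an Application
Programming Interface (API), one node at a time, and can afford to inspect
only a tiny part of it.

Avrachenkov et al.~\cite{ALOS} proposed to solve this problem in two stages.
First, randomly chosen users vote for the entities that they link to. Then the
true degrees of the entities with the most votes are looked up. The main
theorem of~\cite{ALOS} states that this method has sublinear complexity when
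the in-degree distribution is heavy-tailed.

Our proof compares all vote counts with one constant $r$, which depends only
on the degree distribution. With a suitable sample size, a top entity is
likely to get at least $r$ votes, while the expected number of all entities
with at least $r$ votes stays bounded. So the second stage can check every one
of them.

\section{Problem formulation and our contribution}\label{sec:problem}

We use the setting of~\cite{ALOS}. The network is a bipartite graph $(V,W,E)$
with $|V|=N$ and $|W|=M$, whose edges point from $V$ to $W$. A directed graph
corresponds to $W=V$. The task is to find the $k$ nodes of $W$ with the largest
in-degrees.

The in-degrees are modeled by independent nonnegative integer random variables
$D_w$, $w\in W$, with a common distribution function $G$. The tail $\Gb=1-G$ is
positive and \emph{regularly varying}: for some $\gamma>0$,
\begin{equation}\label{eq:regular}
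\lim_{x\to\infty}\Gb(tx)/\Gb(x)=t^{-1/\gamma},\qquad t>0.
\end{equation}
A node cannot have more than $N$ in-neighbors, so we take the in-degree of $w$
to be $\min\{D_w,N\}$. One may instead condition on $\max_w D_w\le N$; we cover
this convention too, in Section~\ref{sec:complexity}. Subject to the
in-degrees, the edges may be placed in any way.

The complexity is expressed through the quantile function
\[
a(y)=\inf\{x\ge0:\Gb(x)\le 1/y\},\qquad y>1.
\]
This definition and the right-continuity of $G$ give
\begin{equation}\label{eq:quantile}
\Prob(D_w>a(y))\le 1/y\le\Prob(D_w\ge a(y)).
\end{equation}
We quote one textbook fact. If a nondecreasing function is regularly varying
with index $\rho>0$, then its left-continuous inverse is regularly varying with
index $1/\rho$ \cite[Proposition~0.8(v)]{Resnick}. For the function $1/\Gb$
this says that
\begin{equation}\label{eq:inverse}
\lim_{y\to\infty}a(ty)/a(y)=t^{\gamma},\qquad t>0.
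\end{equation}
Equivalently, $a(M)=l(M)M^\gamma$ with $l$ slowly varying. We need this fact
only to put the final bound into its stated form.

Our contribution is a short proof of \cite[Theorem~2]{ALOS}: for fixed $k$,
$\varepsilon$ and $\delta$, the algorithm finds a fraction $1-\varepsilon$ of
the top-$k$ nodes with probability $1-\delta$ in ${\rm O}(N/a(M))$ requests.
Since at least one request must be made, this statement presupposes that
\begin{equation}\label{eq:range}
a(M)\le BN\quad\text{for some constant }B\ge1.
\end{equation}
We assume no other relation between $M$ and $N$. In particular, the mean
in-degree and the average out-degree need not be bounded.

Section~\ref{sec:literature} discusses earlier work.
Sections~\ref{sec:algorithm} and~\ref{sec:criteria} specify the algorithm and
the success criterion. The whole proof is in Sections~\ref{sec:bounds}
and~\ref{sec:complexity}, and Section~\ref{sec:conclusion} contains closing
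remarks.

\section{Related work}\label{sec:literature}

High-degree nodes can be sought by inspecting the neighbors of random
nodes~\cite{BK} or by a random walk with jumps~\cite{ALST}. The algorithm
studied here, the model and the complexity bound all come from~\cite{ALOS}.

The only earlier derivation of this bound that we know is the original one
\cite[Sections~VII--IX]{ALOS}. It replaces the $n_2$-th largest vote count,
where $n_2$ is the number of candidates, by the count of the node with the
$n_2$-th largest degree. This replacement is supported by experiments rather
than by an error bound. The counts are then treated as independent Poisson
variables and approximated by normal ones. Finally, $n_2$ is optimized and the
joint limit law of the largest degrees is applied. We use none of these steps.

Sampling a list of candidates is also a familiar way to find frequent items.
Charikar, Chen and Farach-Colton~\cite{CCF} examine it as a baseline for
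Zipfian data. H\"ubschle-Schneider, Sanders and M\"uller~\cite{HSM} follow the
sampling by exact counting of the candidates, and analyze this with Chernoff
bounds.

The closest argument to ours is that of Dyer and Owen
\cite[Lemmas~3 and~4]{DO}, who rank independent Poisson counts with exact
power-law means. They separate the leading items from the tail by a threshold,
and use Chebyshev's inequality for the former and a union bound for the latter.
We use the same division. Their threshold grows with the sample size, so that
no item of the tail is likely to cross it. Ours is a constant, and we allow a
bounded number of unwanted nodes to cross it. This leaves a single expectation
to estimate, and a crude estimate is enough. Our tail inequality
\eqref{eq:potter} is a weak form of Potter's bound, and its use in
\eqref{eq:moment} is the usual truncated moment estimate of Karamata
theory~\cite[Section~1.5]{BGT}. We prove both directly.

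\section{Algorithm description}\label{sec:algorithm}

As in the analysis in~\cite{ALOS}, one request returns either the
out-neighbors of a node of $V$ or the in-degree of a node of $W$.
Algorithm~\ref{algo1} therefore costs at most $n=n_1+n_2$ requests.

\begin{algorithm}
\DontPrintSemicolon
\textbf{First stage.} Draw $v_1,\dots,v_{n_1}$ uniformly from $V$,
independently of each other and of the network, and request their
out-neighbors. Give each $w\in W$ the score
$S[w]=\#\{i:(v_i,w)\in E\}$.\;
\BlankLine
\textbf{Second stage.} Take as candidates the $n_2$ nodes with the highest
scores, breaking ties arbitrarily (take all of $W$ if $n_2\ge M$). Request
their in-degrees and return the candidates with these degrees.\;
\caption{Two-stage algorithm of \cite{ALOS}}\label{algo1}
\end{algorithm}

Given the network, by which we mean the graph and the variables $D_w$, the
score of a node of in-degree $d$ is $Binomial(n_1,d/N)$. The scores of
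different nodes may be dependent, but we never need their joint distribution.

\section{Performance metrics}\label{sec:criteria}

Let $F_1\ge\dots\ge F_M$ be the ordered in-degrees, with ties resolved by a
fixed order on $W$. Let $T$ be the set of the first $k$ nodes in this ranking.
A node is \emph{identified} if it is a candidate. We write $X$ for the number
of nodes of $T$ that are not identified, so that the goal is
\begin{equation}\label{eq:goal}
\Prob(X>\varepsilon k)\le\delta .
\end{equation}
The probability is over both the network and the sample.

This criterion controls the two metrics of~\cite{ALOS}. It makes the average
fraction of identified top-$k$ nodes at least $1-\varepsilon-\delta$. For
$\varepsilon<1/k$ it says that, with probability at least $1-\delta$, all of
$T$ is identified, and so the first-error index exceeds $k$.

\section{Performance bounds}\label{sec:bounds}

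We start with two inequalities. First, a binomial variable $Z$ with mean
$\mu>0$ has variance at most $\mu$, so Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\Prob(Z<\mu/2)\le 4/\mu .
\end{equation}

Second, the ratio $\Gb(x/2)/\Gb(x)$ is bounded on $(0,\infty)$: it converges as
$x\to\infty$ by \eqref{eq:regular}, and it is at most $1/\Gb(x_0)$ on any
interval $(0,x_0]$. Fix an integer $r\ge2$ such that this ratio never exceeds
$2^{r-1}$. Halving the argument $\lceil\log_2(1/u)\rceil$ times, we get
\begin{equation}\label{eq:potter}
\Gb(ux)\le(2/u)^{r-1}\,\Gb(x),\qquad x>0,\ 0<u\le1 .
\end{equation}
The integer $r$ depends only on $G$. It will be our score threshold.

\begin{prop}\label{prop:main}
Let $\lambda\ge2r$ and $M>\lambda k$. Put $x=a(M/(\lambda k))$ and suppose
that $0<x\le N$. If
\[
n_1=\lceil\lambda N/x\rceil,\qquad n_2\ge r(4\lambda)^{r+1}k,
\]
then $\Prob(X>\varepsilon k)\le 9/(\varepsilon\lambda)$ for every
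$\varepsilon\in(0,1)$.
\end{prop}

\begin{proof}
Let $H=\{w\in W:S[w]\ge r\}$. If $|H|\le n_2$, then every node of $H$ is a
candidate, and $X\le|T\setminus H|$. Hence $X>\varepsilon k$ implies one of the
following three events.

\emph{(i) $F_k<x$.} The number of nodes with $D_w\ge x$ is binomial, and by
\eqref{eq:quantile} its mean is at least $\lambda k\ge2k$. These nodes have
in-degree at least $x$, because $x\le N$. By \eqref{eq:cheb}, the event has
probability at most $4/\lambda$.

\emph{(ii) $F_k\ge x$ and $|T\setminus H|>\varepsilon k$.} Condition on a
network with $F_k\ge x$. Each node of $T$ has a binomial score with mean at
least $n_1x/N\ge\lambda\ge2r$. By \eqref{eq:cheb}, it lies outside $H$ with
probability at most $4/\lambda$. By Markov's inequality, the event has
probability at most $4/(\varepsilon\lambda)$.

\emph{(iii) $|H|>n_2$.} Fix $w\in W$ and put $Y=2\lambda D_w/x$. If $w\in H$,
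then some $r$ of the $n_1$ draws all link to $w$. Since
$n_1\le2\lambda N/x$, a union bound gives
\[
\Prob(w\in H\mid\text{network})
\le\binom{n_1}{r}\Big(\frac{D_w}{N}\Big)^{r}\le Y^r .
\]
By \eqref{eq:potter}, for $0<u\le1$ we have
\[
\Prob(Y>u)=\Gb\Big(\frac{ux}{2\lambda}\Big)\le(4\lambda/u)^{r-1}\,\Gb(x).
\]
Therefore
\begin{align}
\Prob(w\in H)&\le\E\min\{1,Y^r\}
=\int_0^1 ru^{r-1}\,\Prob(Y>u)\,du\nonumber\\
&\le r(4\lambda)^{r-1}\,\Gb(x).\label{eq:moment}
\end{align}
Now $M\Gb(x)\le\lambda k$ by \eqref{eq:quantile}, so
$\E|H|\le r(4\lambda)^{r}k$. By Markov's inequality, the event has probability
at most $1/\lambda$.

The three bounds add up to at most $9/(\varepsilon\lambda)$.
\end{proof}

\section{Sublinear complexity}\label{sec:complexity}

The theorem of~\cite{ALOS} follows by taking $\lambda$ to be a large constant.

\begin{theorem}\label{th:complexity}
Let the in-degrees in $W$ be drawn independently from a distribution $G$
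satisfying \eqref{eq:regular}, as in Section~\ref{sec:problem}. Fix $k\ge1$ and
$\varepsilon,\delta\in(0,1)$, and let $M,N\to\infty$ subject to
\eqref{eq:range}. Then, for suitable $n_1$ and $n_2$, Algorithm~\ref{algo1}
identifies at least a fraction $1-\varepsilon$ of the top-$k$ nodes with
probability at least $1-\delta$, using
\[
n={\rm O}(N/a(M))
\]
API requests, where $a(M)=l(M)M^\gamma$ and $l$ is slowly varying. Moreover,
$n_2$ can be taken to be a constant.
\end{theorem}

\begin{proof}
Fix $\lambda\ge\max\{2r,9/(\varepsilon\delta)\}$ with $(\lambda k)^\gamma>B$.
By \eqref{eq:inverse},
\[
x=a(M/(\lambda k))\sim(\lambda k)^{-\gamma}a(M),
\]
so $0<x\le N$ for large $M$. Proposition~\ref{prop:main} gives \eqref{eq:goal}
with $n_1\le2\lambda N/x={\rm O}(N/a(M))$ and with the constant
$n_2=\lceil r(4\lambda)^{r+1}k\rceil$. By \eqref{eq:range}, a constant is also
${\rm O}(N/a(M))$.
\end{proof}

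Since $a(M)\to\infty$, we have $n={\rm o}(N)$. For example, in a directed graph
with $M=N$ and $\Gb(x)\sim Cx^{-1/\gamma}$, $\gamma\le1$, the bound is
${\rm O}(N^{1-\gamma})$.

We end by checking that other readings of \cite[Theorem~2]{ALOS} are covered as
well.

\textbf{Separating the network from the sample.} Apply
Theorem~\ref{th:complexity} with $1/(2k)$ and $\varepsilon\delta$ in place of
$\varepsilon$ and $\delta$. This gives $\Prob(X>0)\le\varepsilon\delta$. By
Markov's inequality, with probability at least $1-\delta$ the network satisfies
$\Prob(X>0\mid\text{network})\le\varepsilon$. On every such network the mean
fraction of identified top-$k$ nodes is at least $1-\varepsilon$.

\textbf{Conditioning instead of truncating.} By \eqref{eq:range},
\eqref{eq:potter} and \eqref{eq:quantile}, for large $M$ we have
$\Gb(N)\le\Gb(a(M)/B)\le c/M$, where $c=(2B)^{r-1}$. So the event
$\max_wD_w\le N$ has probability at least $(1-c/M)^M$, which tends to
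$e^{-c}>0$. Conditioning on it multiplies the failure probability by at most a
constant that does not depend on $\delta$. It suffices to decrease $\delta$ by
this factor.

\textbf{The original choice of $n_2$.} Proposition~\ref{prop:main} allows every
$n_2$ above a constant. When $N/a(M)\to\infty$, it therefore applies to the
choice $n_2\sim(3\gamma k^\gamma n)^{1/(\gamma+1)}$ made in~\cite{ALOS}, which
tends to infinity and is ${\rm o}(n)$.

\section{Conclusion}\label{sec:conclusion}

In this paper we derived the sublinear complexity of the two-stage algorithm
from three estimates. At least $k$ nodes have a large degree, such nodes reach
a fixed score, and few nodes reach that score at all. No approximation of the
scores and no limit law for the degrees is needed.

The constants in Proposition~\ref{prop:main} do not depend on $k$. Within its
hypotheses it thus applies to growing $k$ as well, with ${\rm O}(k)$ requests
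in the second stage. These constants are crude, however. For choosing $n_1$ and
$n_2$ under a small practical budget, the numerical predictions of~\cite{ALOS}
remain the more useful tool.

\end{document}
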